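\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{The Cost of Point Masses in Sequential Quantile Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a response can equal its quantile forecast, validity of the forecast is a pair of inequalities rather than an equality. We ask how many ties it takes to make a conditional audit harder, and by how much. For $n$ observations in $K$ covariate cells with tie probability at most $b$, we determine the smallest detectable sign information up to constants, for all $K$, $b$, and $n\geq\sqrt K$. When the cells are well populated, ties are harmless exactly as long as their expected number is $O(\sqrt n)$. Beyond that point, the required total information rises from $\sqrt K$ to $K/\log K$. This early transition is caused by conditional validity: tests that need only be valid for iid data tolerate far more ties. For a common, vanishing tie probability above the transition, we obtain the exact asymptotic detection boundary, which is not monotone in the tie probability. An audit that bets only in cells with unusually large tail counts attains the bounds. We also derive the minimax rates for H\"older-smooth departures.
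\end{abstract}

\noindent\textbf{MSC2020:}
Primary 62L10, 62C20; secondary 62G10.\\
\textbf{Keywords:}
Conditional calibration; detection boundary; discrete outcomes; e-process; minimax testing; quantile forecast.

\section{Introduction}

A forecast is a valid $\tau$-quantile if the response falls strictly below it with probability at most $\tau$ and strictly above it with probability at most $1-\tau$. \citet{ullah} audits these two inequalities sequentially and conditionally on covariates. For iid alternatives with positive sign probabilities, that paper shows that the optimal growth rate of evidence is the conditional sign information $I$, and that a mixture of covariate trees attains it. The information depends only on the tail probabilities that exceed their bounds. At this order, ties cost nothing.

The time to the first alarm behaves differently. Suppose that a median forecast is too high in a random half of $K$ cells and too low in the others, with the offending tail having probability $0.55$. If there are no ties, an audit needs on the order of $K^{1/2}$ observations. If ten percent of the responses are ties, every valid audit needs on the order of $K^{3/4}$ (Proposition~\ref{prop:cancel}). The information $I$ is the same in both cases.

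We determine this cost in general. Theorem~\ref{thm:rate} gives the smallest information $I^*$ that can be detected uniformly within $n$ observations when the tie probability is at most $b$. For $n\geq K\log(e+K)$ it has three regimes.
\begin{center}
\begin{tabular}{ll}\toprule
Tie probability & Order of $nI^*$\\\midrule
$nb^2\lesssim1$ & $\sqrt K$\\
$1\ll nb^2\lesssim K/\log K$ & $\sqrt{Knb^2/\log(nb^2)}$\\
$nb^2\gtrsim K/\log K$ & $K/\log K$\\\bottomrule
\end{tabular}
\end{center}
The first transition occurs at $\sqrt n$ ties, whatever the number of cells. Theorem~\ref{thm:sharp} gives the exact constant above that transition, and Corollary~\ref{cor:holder} treats smooth departures.

\paragraph{Related work.}

We take the three-sign experiment, the conditional null, and the information projection from \citet{ullah}. The finite-path bound there charges about $K\log(n/K)$ for a partition into $K$ cells, and the accompanying lower bound on alarm times does not involve $K$. \citet{antonov} give finite-time guarantees against feature-aligned departures from exact-hit calibration and extend their construction to the two inequalities. \citet{clerico} shows that e-processes for such conditional constraints are dominated by products of predictable bets. Our lower bounds use the related observation of \citet{ramdas} that a test supermartingale remains valid when null laws are pasted together predictably. \citet{wu} studies how long a switching null can imitate an alternative in a different auditing problem.

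Without ties the null specifies the sign law completely, and the order $\sqrt K$ is classical \citep{ingster,paninski}. Inequality nulls are known to be much harder under independent Gaussian sampling \citep{juditsky}. For the orthant, \citet{blanchard} place the squared separation between the orders $K/(n\log^3K)$ and $K/n$. The closest analogue of our three regimes is in tolerant testing, where \citet{canonne} and \citet{kania} enlarge an iid null to a ball and find the rates up to logarithmic factors. Their lower bounds match moments. Such bounds also apply to tests that are valid only for iid data, so by Proposition~\ref{prop:iid} they cannot locate the transition found here. Our audit combines three familiar devices: data splitting \citep{cox}, thresholding at moderate deviations \citep{donoho}, and martingale tests on adaptively selected hypotheses \citep{duan}.

\paragraph{Contribution.}

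The new results are the dependence of the minimax rate on the tie probability, with no logarithmic gap, and the exact boundary. Both come from one mechanism. An audit gains nothing while the predictive law of the next sign satisfies the two inequalities, and the tie probability is the room that this law has in which to move. Validity is required under the full conditional null throughout. The bound on ties restricts only the alternatives.

\section{The target and a limit on early detection}

Fix $\tau\in(0,1)$ and $\alpha\in(0,1/2)$. Put $\tau_L=\tau$, $\tau_R=1-\tau$, and $\sigma^2=\tau(1-\tau)$. Unless stated otherwise, positive constants $c,C$ and those in $\asymp$ depend only on $\tau$ and $\alpha$.

At time $t$ the auditor sees a covariate $X_t$ and then a sign $Z_t\in\{L,T,R\}$, which records whether the response is below, equal to, or above its forecast. Let $\G_t$ be generated by the past, by $X_t$, and by any independent randomization. The null is
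\begin{equation}\label{eq:null}
\Pp(Z_t=z\mid\G_t)\leq\tau_z
\quad\text{a.s., for }z\in\{L,R\}\text{ and every }t.
\end{equation}
An \emph{audit} is a stopping time $\nu$ with $P(\nu<\infty)\leq\alpha$ for every $P$ satisfying \eqref{eq:null}. Our lower bounds also cover audits that see the responses, because the residuals may be taken in $\{-1,0,1\}$.

For a sign law $p=(p_L,p_T,p_R)$, define the tail excesses $x=p_L-\tau_L$ and $y=p_R-\tau_R$. Then $x+y=-p_T$, and the one-step null is $\mathcal P_\tau=\{p:x\leq0,\ y\leq0\}$. With $\kl$ denoting binary divergence, Theorem~4 of \citet{ullah} states that
\[
J(p):=\min_{p'\in\mathcal P_\tau}\KL(p\Vert p')
=\sum_{z\in\{L,R\}}\kl(p_z\Vert\tau_z)\ind\{p_z>\tau_z\}.
\]
Pinsker's inequality and the $\chi^2$ bound give
\begin{equation}\label{eq:Jbounds}
2(x_+^2+y_+^2)\leq J(p)\leq(x_+^2+y_+^2)/\sigma^2,
\end{equation}
and $J(p)\sim(x_+^2+y_+^2)/(2\sigma^2)$ as the violation tends to zero.

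Under an alternative $p=(p_1,\ldots,p_K)$, the pairs $(X_t,Z_t)$ are iid, $X_t$ is uniform on $\{1,\ldots,K\}$, and cell $g$ has sign law $p_g$. Its information is $I(p)=K^{-1}\sum_gJ(p_g)$. The \emph{detection boundary} of a class of alternatives is the infimum of those $\iota>0$ for which some audit has $\Pp_p(\nu\leq n)\geq1-\alpha$ at every $p$ in the class with $I(p)\geq\iota$. We write
\begin{align*}
I^*(n,K,b)&\quad\text{for the class }K^{-1}\textstyle\sum_gp_{g,T}\leq b,\\
I^=(n,K,b)&\quad\text{for the class }p_{g,T}=b\text{ for all }g.
\end{align*}
Thus $I^=\leq I^*$.

\begin{lemma}[Projection of the predictive law]\label{lem:project}
Let $\bar Q$ be a finite mixture of iid laws with a common covariate marginal, and let $\bar p_t$ be the conditional law of $Z_t$ given $\G_t$ under $\bar Q$. Every audit satisfies
\[
\bar Q(\nu\leq n)\leq\alpha+\sqrt{\mathcal J_n/2},
\qquad\text{where }\mathcal J_n=\sum_{t\leq n}\E_{\bar Q}J(\bar p_t).
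\]
\end{lemma}

\begin{proof}
Let $P$ have the same iid covariates, and let it draw $Z_t$ from an information projection of $\bar p_t$ onto $\mathcal P_\tau$. Then $P$ satisfies \eqref{eq:null}. By the chain rule, the divergence of $\bar Q$ from $P$ on $n$ observations is $\mathcal J_n$. Apply Pinsker's inequality.
\end{proof}

\begin{proposition}[Ties change the exponent]\label{prop:cancel}
Let $\tau=1/2$, $a>1/2>a'>0$, and $b=1-a-a'\geq0$. Give each cell the law $(a,b,a')$ or $(a',b,a)$ according to independent fair coins. Let $j\geq1$ be the least integer with
\[
(a-\tfrac12)a^j>(\tfrac12-a')(a')^j.
\]
As $K\to\infty$ with $a,a'$ fixed, the least $n$ at which some audit has average power $1-\alpha$ is of order $K^{j/(j+1)}$.
\end{proposition}

\begin{proof}
By Bayes' formula, $\bar p_t$ lies outside $\mathcal P_\tau$ exactly when the earlier left and right counts in the current cell differ by at least $j$. This requires $j$ earlier visits, which has probability at most $(n/K)^j$. Hence $\mathcal J_n\leq n(n/K)^j\log2$, and Lemma~\ref{lem:project} gives the lower bound.

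For the upper bound, use only the $(j+1)$st visit to each cell whose first $j$ signs were all $L$. Under the mixture, the indicators of $L$ at these visits are iid with a fixed mean $\bar a>1/2$. Their likelihood ratio for $\bar a$ against $1/2$ is a supermartingale under \eqref{eq:null}. Under the mixture it reaches $1/\alpha$ within a bounded number of such visits with probability at least $1-\alpha/2$. Take $n=\lceil AK^{j/(j+1)}\rceil$. Among a Poisson$(n/2)$ number of observations, the number of such visits is binomial with mean of order $A^{j+1}$. A large fixed $A$ therefore suffices.
\end{proof}

Without ties, $j=1$. For the weak-cancellation law $(0.55,0.10,0.35)$ used in the simulations of \citet{ullah}, $j=3$. These are the two cases described in the introduction.

\section{Departures concealed by ties}

For $K\geq1$, $n\geq\sqrt K$, and $b\in[0,1]$, set
\[
m=n/K,\qquad N=\min\{K,nb^2\},\qquad\ell=\log(e+N),\qquad\psi(s)=s\log(1+s/m).
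\]
Let $h$ be the least $s\geq1$ with $\psi(s)\geq\ell$, and define
\begin{equation}\label{eq:Delta}
\Delta(n,K,b)=\frac{\sqrt K}{n}+\min\left\{\frac bh,\frac1{h^2}\right\}.
\end{equation}
Roughly, $h$ is the size of a fluctuation in a cell's tail count that has probability $e^{-\ell}$. Since $\min\{s^2/(2m),s\log2\}\leq\psi(s)\leq s^2/m$,
\begin{equation}\label{eq:h}
\max\{1,\sqrt{m\ell}\}\leq h\leq2(\sqrt{m\ell}+\ell).
\end{equation}

For later use we allow any covariate space divided into $K$ equally likely cells, with a measurable profile $\phi$ taking values in $[0,1]$. Given labels $\zeta_g\in\{-1,1\}$, let the sign law in cell $g$ be
\begin{equation}\label{eq:prior}
p(X)=\bigl(\tau_L-b'/2+\varepsilon\zeta_g\phi(X),\ b',\ \tau_R-b'/2-\varepsilon\zeta_g\phi(X)\bigr).
\end{equation}

\begin{proposition}[Undetectable departures]\label{prop:lower}
There is $c>0$ such that, whenever $0<\varepsilon^2\leq c\Delta(n,K,b)$, some $b'\in[0,\min\{b,\varepsilon\}]$ has the following property. Every audit has power less than $1-\alpha$ by time $n$ against \eqref{eq:prior} for some choice of labels.
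\end{proposition}

\begin{proof}
For small $c$ we have $\varepsilon\leq\sigma^2/4$, so the tail probabilities are bounded away from zero. Draw the labels by independent fair coins, and let $\varepsilon U_t$ be the posterior log odds of the current cell's label. The posterior mean of that label is $\tanh(\varepsilon U_t/2)$, so \eqref{eq:Jbounds} gives
\begin{equation}\label{eq:JU}
\mathcal J_n\leq Cn\varepsilon^4\max_{t\leq n}\E(|U_t|-b'/\varepsilon^2)_+^2.
\end{equation}
Given $X_t$ and the labels, $U_t$ is a sum of $t-1$ iid terms. Each is bounded by $C$, is nonzero with probability at most $1/K$, and has mean at most $C\varepsilon/K$ in absolute value. With this conditioning, $|\E U_t|\leq C\varepsilon m$ and $\Var U_t\leq Cm$. Let $A$ be large. If $c\leq1/(2A^2)$, one of two cases occurs.

If $\varepsilon^2\leq A^{-2}\sqrt K/n$, take $b'=0$. Then $\varepsilon^2m\leq1$, so $\E U_t^2\leq Cm$ and $\mathcal J_n\leq CA^{-4}$.

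If $\varepsilon^2\leq A^{-2}\min\{b/h,h^{-2}\}$, take $b'=Ah\varepsilon^2$, which is at most $\min\{b,\varepsilon\}$. Here $|\E U_t|\leq Cm/h\leq Ch$. Bennett's inequality gives, for $s\geq h$,
\[
\Pp(|U_t-\E U_t|>Cs)\leq2e^{-\psi(s)}\leq2e^{-\ell s/h}.
\]
For large $A$, integration yields $\E(|U_t|-Ah)_+^2\leq Ch^2e^{-\ell}$. Since $n/h^2\leq K$, \eqref{eq:JU} gives
\[
\mathcal J_n\leq CA^{-4}\min\{nb^2,n/h^2\}e^{-\ell}\leq CA^{-4}.
\]
In both cases, Lemma~\ref{lem:project} shows that the average power is less than $1-\alpha$ when $A$ is large.
\end{proof}

\section{Sequential construction and the minimax rate}

The matching audit has parameters $0<r\leq\mu$, $\lambda>0$, and a threshold $H\geq\sigma^2\omega/4$, where $\omega=1+\sqrt\mu$. It first watches a Poisson$(K\mu)$ number of observations without betting. For each cell $g$ and direction $z\in\{L,R\}$, let $S_{g,z}$ be the sum of $\ind\{Z_t=z\}-\tau_z$ over the visits to $g$ in this stage.

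Under an alternative, $S_{g,z}$ has the law of $S=\sum_{i\leq V}(B_i-\tau_z)$, where $V$ is Poisson$(\mu)$, the $B_i$ are Bernoulli$(\tau_z+x)$, and $x$ is the relevant tail excess. Write $\E_x$ for this law, and put
\[
\gamma_z=\E_0(S-H)_+,\qquad W=\frac{(S-H)_+}{\gamma_z},\qquad
w_z(x)=\E_xW,\qquad\Gamma=\frac{\omega}{\min_z\gamma_z}.
\]
Let $W_{g,z}$ be the weight computed from $S_{g,z}$. The audit then bets on an independent Poisson$(Kr)$ number of further observations. At a visit to $g$ it multiplies its capital $E_t$, initially one, by
\begin{equation}\label{eq:factor}
\prod_{z\in\{L,R\}}\exp\left\{\lambda W_{g,z}(\ind\{Z_t=z\}-\tau_z)-\lambda^2W_{g,z}^2/8\right\}.
\end{equation}
Afterwards the capital stays at its final value $E_\infty$. The alarm is raised when $E_t\geq1/\alpha$. The normalization $w_L(0)=w_R(0)=1$ matters: it makes the first-order gains and losses in the two directions cancel, apart from the tie probability.

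\begin{lemma}[Moments of the weights]\label{lem:moments}
The function $w=w_z$ is convex, with $w(x)\geq1+Hx/\sigma^2$ for $x\geq0$ and $w(x)\leq e^{4Hx}$ for $x\leq0$. With $\chi(x)=1+Hx_+w(x)$,
\[
\E_xW^2\leq C\Gamma\chi(x),\qquad
\mu x^2\Var_xW\leq C(H/\omega)^2\Gamma\chi(x).
\]
\end{lemma}

\begin{proof}
Given $V$, the mean of $W$ is a Bernstein polynomial of a convex function, so $w$ is convex. Put $p=\tau_z+x$; the endpoints $p\in\{0,1\}$ follow by continuity. The likelihood ratio is
\begin{equation}\label{eq:LR}
\frac{d\Pp_x}{d\Pp_0}=\exp\{\theta S-V\kl(\tau_z\Vert p)\},
\qquad\theta=\operatorname{logit}p-\operatorname{logit}\tau_z.
\end{equation}
For $x\leq0$ we have $\theta\leq4x$, so the ratio is at most $e^{4Hx}$ wherever $W>0$. This proves the upper bound on $w$. Differentiation gives
\begin{equation}\label{eq:score}
w'(x)=\frac{\E_x\{W(S-xV)\}}{p(1-p)}.
\end{equation}
Thus $w'(0)\geq H/\sigma^2$, and convexity proves the lower bound.

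Let $x\geq0$, and view $S$ as the value at time $\mu$ of a compound Poisson process $(S_t)$. This process is a submartingale with jumps at most one. The strong Markov property at its first passage above $s>0$ gives
\[
\E_x(S-H-s-1)_+\leq\Pp_x\Bigl(\sup_{t\leq\mu}S_t>s\Bigr)\E_x(S-H)_+.
\]
Doob's inequality bounds $\E_x\sup_tS_t$ by $\mu x+2\sqrt\mu$. Using $u_+^2=2\int_0^\infty(u-s)_+\,ds$, we obtain
\begin{equation}\label{eq:second}
\gamma_z\E_xW^2\leq4\omega(1+\omega x)w(x).
\end{equation}
On $0\leq x\leq x_0=\sigma^2/\{2(H+\omega)\}$ we have $p(1-p)\geq\sigma^2/2$ and
\[
\E_x(WS)=Hw(x)+\gamma_z\E_xW^2\leq(H+8\omega)w(x).
\]
Integrating \eqref{eq:score} shows that $w\leq e^8$ there. Hence $w(x)\leq e^8+xw(x)/x_0$ for all $x\geq0$, and \eqref{eq:second} gives the first moment bound. For $x\leq0$, we have $\E_xW^2\leq e^{4Hx}\E_0W^2\leq4\Gamma e^{4Hx}$. This gives both moment bounds, because $\mu x^2e^{4Hx}\leq C$.

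It remains to bound the variance for $x>0$. If $x\leq2H/\mu$, then $\mu x^2\leq\min\{\mu,4H^2/\mu\}\leq C(H/\omega)^2$, and the first moment bound suffices. If $x>2H/\mu$, Jensen's inequality gives $w(x)\geq\mu x/(2\gamma_z)$, while $\Var_xW\leq\mu/\gamma_z^2$. Therefore $\mu x^2\Var_xW\leq2\mu xw(x)/\gamma_z\leq C\Gamma\chi(x)$.
\end{proof}

With $x_g,y_g$ denoting the excesses in cell $g$, the drift of the audit is
\[
M(p)=K^{-1}\sum_g\{x_gw_L(x_g)+y_gw_R(y_g)\}.
\]

\begin{proposition}[Validity and finite-sample evidence]\label{prop:power}
Under \eqref{eq:null}, $E_t$ is a nonnegative supermartingale. If the average tie probability of $p$ is at most $b$, then
\begin{equation}\label{eq:drift}
M(p)\geq HI(p)-\min\{b,1/H\}.
\end{equation}
If $M(p)\geq M_0>0$ and $\lambda=4\Lambda/(KrM_0)$ for some $\Lambda>0$, then
\begin{equation}\label{eq:power}
\Pp_p(\log E_\infty<\Lambda)\leq C(1+\Lambda)\Bigl(\frac H\omega\Bigr)^2\Gamma\,\frac{1+HM_0}{KrM_0^2}.
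\end{equation}
\end{proposition}

\begin{proof}
Since $S_{g,L}+S_{g,R}\leq0$, at most one weight in each cell is positive. Hoeffding's lemma shows that \eqref{eq:factor} has conditional mean at most one under \eqref{eq:null}.

Consider a cell with $x>0$, so that $y=-x-p_T$. Lemma~\ref{lem:moments} and \eqref{eq:Jbounds} give
\[
xw_L(x)\geq x+HJ(p_g),\qquad yw_R(y)\geq ye^{4Hy}\geq-x-\min\{p_T,1/H\}.
\]
The case $y>0$ is symmetric. If $x,y\leq0$, the two terms sum to at least $xe^{4Hx}+ye^{4Hy}\geq-\min\{p_T,1/H\}$. Averaging and concavity prove \eqref{eq:drift}.

Write $\log E_\infty=\lambda\Theta-\lambda^2\Xi/8$, where $\Theta=\sum_{g,z}W_{g,z}S'_{g,z}$, the $S'_{g,z}$ are the second-stage sums, and $\Xi$ adds the squared weights over second-stage visits. The cells and the two stages are independent, and $\E\Theta=KrM$. Each summand satisfies
\[
\Var(WS')\leq r\E_xW^2+r^2x^2\Var_xW.
\]
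Since $xw(x)\geq-1/H$, the $2K$ values of $\chi$ sum to at most $K(4+HM)$. Lemma~\ref{lem:moments} yields
\[
\Var\Theta\leq CKr(H/\omega)^2\Gamma(1+HM),\qquad\E\Xi\leq CKr\Gamma(1+HM).
\]
If $\Theta\geq KrM/2$ and $\lambda\Xi\leq2KrM$, then $\log E_\infty\geq\Lambda$. The Chebyshev and Markov inequalities give \eqref{eq:power}.
\end{proof}

\begin{theorem}[Minimax information]\label{thm:rate}
For all $K\geq1$, $n\geq\sqrt K$, and $b\in[0,1]$,
\[
I^*(n,K,b)\asymp\frac{\sqrt K}{n}+\min\left\{\frac bh,\frac1{h^2}\right\}.
\]
In particular, if $n\geq K\log(e+K)$, then
\begin{equation}\label{eq:dense}
nI^*(n,K,b)\asymp\min\left\{\sqrt{\frac{K(e+nb^2)}{\log(e+nb^2)}},\ \frac K{\log(e+K)}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, use Proposition~\ref{prop:lower} with $\phi=1$ and $\varepsilon^2=c\Delta$. Every cell has a violation of at least $\varepsilon/2$, so $I(p)\geq\varepsilon^2/2$.

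For the upper bound, let $\iota=A\Delta$ with $A$ large, and take $\mu=r=m/4$ and $\Lambda=\log(1/\alpha)$. Since $J$ is bounded, there is nothing to prove unless $n\geq cA$. The two stages then end by time $n$ except with probability $C/A$. Both thresholds chosen below satisfy $H\geq ch$. By \eqref{eq:drift}, $I(p)\geq\iota$ therefore implies $M(p)\geq M_0=H\iota/2$, and the bound \eqref{eq:power} is at most
\begin{equation}\label{eq:fail}
C\Bigl(\frac H\omega\Bigr)^2\Gamma\left(\frac1{nH^2\iota^2}+\frac1{n\iota}\right).
\end{equation}
We control $\Gamma$ with the following bound, proved in the appendix:
\begin{equation}\label{eq:tail}
\Pp_0(S\geq s)\geq c\exp\{-Cs\log(1+s/\mu)\},\qquad s\geq\omega.
\end{equation}
Let $c_1\leq1/8$ be a small constant.

Suppose first that $c_1h\geq\omega$, and take $H=c_1h$. Then $h>1$, so $\psi(H)\leq c_1\psi(h)=c_1\ell$. Since $\gamma_z\geq\omega\Pp_0(S\geq2H)$, \eqref{eq:tail} gives $\Gamma\leq Ce^{\ell/2}$ when $c_1$ is small enough. By \eqref{eq:h}, $h\leq4\ell\omega$. This forces $\ell\geq2$, hence $N\geq e^\ell/2$, and it also gives $n/h^2\geq c\min\{n,K\}/\ell^2\geq cN/\ell^2$. Both denominators in \eqref{eq:fail} are therefore at least
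\[
cA\min\{nb^2,n/h^2\}\geq cAe^\ell/\ell^2.
\]
Thus \eqref{eq:fail} is at most $C\ell^4e^{-\ell/2}/A\leq C/A$.

Suppose next that $c_1h<\omega$, and take $H=\sigma^2\omega/4$. For $\mu\geq1$, \eqref{eq:tail} at $s=2\omega$ gives $\gamma_z\geq c\omega$. For $\mu<1$, the event of exactly one visit, with sign $z$, gives $\gamma_z\geq c\mu$. Hence $\Gamma\leq C(1+1/m)$. Since $H^2\asymp1+m$ and $\iota\geq A\sqrt K/n$, \eqref{eq:fail} is at most
\[
C\left(\frac K{n^2\iota^2}+\frac1{n\iota}+\frac K{n^2\iota}\right)\leq\frac CA.
\]
In either case, a large $A$ gives power $1-\alpha$, and Ville's inequality gives level $\alpha$.

Finally, $n\geq K\log(e+K)$ implies $m\geq\ell$, so $h\asymp\sqrt{m\ell}$ and
$n\Delta\asymp\sqrt K+\min\{\sqrt{Knb^2/\ell},K/\ell\}$. If $nb^2\leq\sqrt K$, the first term of this minimum determines its order. Otherwise $\ell\asymp\log(e+K)$. Both cases give \eqref{eq:dense}.
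\end{proof}

The theorem also covers sparsely visited cells. Fix $b>0$ and $k\geq2$, and let $n\sim K^{1-1/k}$ with $K\to\infty$. Then $h\to k-1$, and for $k>2$ the boundary has order $\min\{b/k,1/k^2\}$. Without ties it tends to zero at the same sample sizes.

By \eqref{eq:dense}, well-populated cells retain the tie-free order as $K\to\infty$ if and only if $nb=O(\sqrt n)$. The next result shows that this threshold comes from the conditional null.

\begin{proposition}[Validity for iid data tolerates more ties]\label{prop:iid}
There is a test based on $n$ observations that has level $\alpha$ under all iid nulls with uniform cell labels, and power $1-\alpha$ whenever $p_{g,T}=b$ for all $g$ and $I(p)\geq C(\sqrt K/n+b^2)$.
\end{proposition}

\begin{proof}
Use two stages with $\mu=r=m/4$, and accept if they do not end by time $n$. As before, that event has small probability whenever the power claim is not vacuous. Let $T_g,T_g'$ be the tie counts in the two stages. The statistic
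\[
Q=-\frac1{K\mu^2}\sum_g(S_{g,L}S'_{g,R}+T_gT'_g)
\]
has mean $q=-K^{-1}\sum_gx_gy_g-b_2$, where $b_2=K^{-1}\sum_gp_{g,T}^2$. The identity $x^2+y^2=p_T^2-2xy$ gives
\[
\Var Q\leq CK^{-1}\{\mu^{-2}+\mu^{-1}(b_2+|q|)\}.
\]
Reject when $Q>s=A\sqrt K/n$. Under the null, $x_gy_g\geq0$, so $q\leq-b_2$. Under the stated alternatives, $-xy\geq x_+^2+y_+^2-b^2/4$, so $q\geq\sigma^2I(p)-5b^2/4\geq\max\{2s,b_2\}$. In both cases, Chebyshev's inequality bounds the error by $C/(K\mu^2s^2)+C/(K\mu s)\leq C/A$.
\end{proof}

At $nb^2=\sqrt K$, this test still needs total information of order only $K^{1/2}$. For the same alternatives and $n\gg K\log K$, Theorem~\ref{thm:sharp} below shows that every audit needs order $K^{3/4}/\sqrt{\log K}$.

\section{The exact detection boundary}

Measure excesses in units of $\delta=\sigma^2/H$, writing $x=\delta u$ and $y=\delta v$. When $H$ is a moderate deviation, thresholding weights a cell by approximately $e^u$ in the left direction and $e^v$ in the right. This suggests comparing
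\[
D(u,v)=u_+^2+v_+^2\qquad\text{and}\qquad F(u,v)=ue^u+ve^v,
\]
which are the rescaled information and drift. For $\beta>0$, define
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\sup\{\E D:\ \E F\leq0\},
\end{equation}
where the supremum is over finitely supported laws on the line $u+v=-\beta$.

\begin{lemma}[The boundary function]\label{lem:kappa}
Every finitely supported law on this line satisfies
\begin{equation}\label{eq:mix}
\E D\leq\kappa(\beta)+2(\E F)_+.
\end{equation}
The function $\kappa$ is positive and continuous, and $\kappa(\beta)\leq\min\{1,\beta\}/2$. Moreover, $\kappa(\beta)\sim\beta/2$ as $\beta\to0$, and
\[
\lim_{\beta\to\infty}\kappa(\beta)=\kappa_\infty:=\max_{u>0}\frac{u^2}{1+ue^{u+1}}<e^{-2}<\frac2{2+e^2}\leq\kappa(2).
\]
\end{lemma}

\begin{proof}
Put $\rho=\min\{1,\beta\}$. If $u>0$, then $ve^v\geq-ue^{-u}-\rho$, so $F\geq2u\sinh u-\rho$. If $u,v\leq0$, then $F\geq-\min\{\beta,2/e\}$. Hence
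\begin{equation}\label{eq:FD}
F\geq2D-\rho,
\end{equation}
and $\kappa\leq\rho/2$. The point $(-\rho,\rho-\beta)$ has $D=0$ and $F\leq-\rho/e$. Mixing any law with just enough of this point to make it feasible gives $\E D\leq\kappa\{1+e(\E F)_+/\rho\}$, which implies \eqref{eq:mix}.

Positivity holds because $F(u,-\beta-u)<0$ for small $u>0$. By symmetry we may assume $u\geq v$ in \eqref{eq:kappa}. For $\beta'\geq\beta/2$, replacing $v$ by $-\beta'-u\leq0$ preserves $D$ and changes $F$ by at most $|\beta-\beta'|$. By \eqref{eq:mix}, $\kappa(\beta)\leq\kappa(\beta')+2|\beta-\beta'|$, which proves continuity.

The point $(-\beta/2+s,-\beta/2-s)$ has $F\leq0$ whenever $s\tanh s\leq\beta/2$. Taking $s=\sqrt{\beta/2}$ gives the limit at zero.

For large $\beta$, $u\geq v$ implies $v\leq-\beta/2$, so feasible laws have $\E ue^u\leq o(1)$. The inequality $u_+^2\leq\kappa_\infty(1+ue^{u+1})$ holds for all real $u$, and gives $\limsup\kappa\leq\kappa_\infty$. Conversely, let $u_*$ attain $\kappa_\infty$. Put mass $1/(1+u_*e^{u_*+1})$ at $u=u_*$ and the rest at $u=-1$. This law has $\E ue^u=0$ and, for $\beta\geq1$, is feasible with $\E D=\kappa_\infty$.

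Finally, $\kappa_\infty<\max_{u>0}ue^{-u-1}=e^{-2}$. For $\beta=2$, put mass $2/(2+e^2)$ at $(1,-3)$ and the rest at $(-1,-1)$.
\end{proof}

\begin{theorem}[Sharp detection boundary]\label{thm:sharp}
Suppose that $N\to\infty$, $m/\ell\to\infty$, and $b\to0$. Put $\beta_n=b\sqrt{2m\ell}/\sigma$. Then
\begin{equation}\label{eq:sharp}
nI^=(n,K,b)\sim\frac{K}{4\ell}\,\kappa(\beta_n).
\end{equation}
If also $\beta_n\to0$, then
\begin{equation}\label{eq:middle}
nI^*(n,K,b)\sim nI^=(n,K,b)\sim\sqrt{\frac{Knb^2}{32\,\tau(1-\tau)\log(nb^2)}}.
\end{equation}
\end{theorem}

\begin{proof}
For a threshold $H$, put $\delta=\sigma^2/H$, $\beta=b/\delta$, $\rho=\min\{1,\beta\}$, and
\[
\mathcal B(H)=\delta^2\kappa(\beta)/(2\sigma^2).
\]
The right side of \eqref{eq:sharp} is $n\mathcal B(H_0)$, where $H_0=\sigma\sqrt{2m\ell}$. By Lemma~\ref{lem:kappa}, $\kappa(\beta)\asymp\rho$, and $\mathcal B(H)/\mathcal B(H_0)$ is uniformly close to one when $H/H_0$ is. It suffices to prove the two bounds below for each fixed $\epsilon\in(0,1/4)$. Constants may now depend on $\epsilon$ and on the subsequence considered. In both parts, $\delta^{-2}\asymp m\ell$, $\delta\ell\to0$, and
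\begin{equation}\label{eq:budget}
cN/\ell\leq n\delta^2\rho^2=\min\{n\delta^2,nb^2\}\leq CN.
\end{equation}

\emph{Lower bound.} Take $H=(1+\epsilon)H_0$, and pass to a subsequence on which $\beta$ converges in $[0,\infty]$. For a law $\pi$ of $u$, with $v=-\beta-u$, let $\Psi(s)=\E_\pi ue^{us}/\E_\pi e^{us}$. There are a constant $A$ and finitely supported laws $\pi$ for which, eventually,
\begin{equation}\label{eq:pi}
|u|\leq A\sqrt\rho,\qquad\E_\pi D\geq(1-\epsilon)\kappa(\beta),\qquad
-\beta+\rho/A\leq\Psi(-1)\leq\Psi(1)\leq-\rho/A.
\end{equation}
If $\beta\to0$, take $u=-\beta/2\pm s$ with equal probabilities, where $s^2=(1-\epsilon/2)\beta/2$; then $\Psi(\pm1)=-\beta/2\pm s\tanh s$. If $\beta\to\infty$, take the law on $\{-1,u_*\}$ from Lemma~\ref{lem:kappa}, with slightly less mass at $u_*$. If $\beta\to\beta_*\in(0,\infty)$, take a nearly optimal law for $\kappa(\beta_*)$, add a little mass at a point with $F<0$, and symmetrize in $(u,v)$. Then $\E ue^u=\E ve^v<0$, which says that $\Psi(1)<0$ and $\Psi(-1)>-\beta_*$. Keep this law of $u$ along the subsequence.

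Draw $u_1,\ldots,u_K$ independently from $\pi$ and set
\[
p_g=(\tau_L+\delta u_g,\ b,\ \tau_R-b-\delta u_g).
\]
Since $D\leq C\rho$ and $K\to\infty$, Chebyshev's inequality shows that $I(p)\geq(1-2\epsilon)\mathcal B(H)$ with prior probability tending to one.

Let $k_t$ be the number of earlier visits to the current cell. Score their signs $L,T,R$ as $\xi_i=1/\tau_L,\ 0,\ -1/(\tau_R-b)$, and put $U_t=\delta\sum_i\xi_i$. The likelihood of $u$ is proportional to
\[
\prod_i(1+\delta u\xi_i)=\exp\{uU_t+O(\rho\delta^2k_t)\}.
\]
The posterior is therefore within $C\rho\delta^2k_t$ in total variation of $\pi$ tilted by $e^{uU_t}$, and its mean is within $C\rho\delta^2k_t$ of $\Psi(U_t)$. The predictive law lies in $\mathcal P_\tau$ when this mean lies in $[-\beta,0]$. Since $0\leq\Psi'\leq A^2\rho$, \eqref{eq:pi} and \eqref{eq:Jbounds} give
\begin{equation}\label{eq:Jsharp}
J(\bar p_t)\leq C\delta^2\rho^2\{(|U_t|-1)_+^2+(\delta^2k_t-c)_+^2\}.
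\end{equation}
Because $\E e^{k_t}\leq e^{2m}$, the last term has mean at most $2\exp(2m-c/\delta^2)\leq e^{-2\ell}$ eventually. Given $X_t$ and $p$, the variable $U_t$ is a sum of $t-1$ iid terms of size $O(\delta)=o(1/\ell)$. Its mean is $O(m\delta^2)=O(1/\ell)$, and its variance is at most
\[
(1+o(1))\frac{m\delta^2}{\sigma^2}=\frac{1+o(1)}{2(1+\epsilon)^2\ell}.
\]
Bernstein's inequality eventually gives $\Pp(|U_t|>s)\leq2e^{-(1+\epsilon)\ell s}$ for all $s\geq1$ and $t\leq n$. By \eqref{eq:budget} and \eqref{eq:Jsharp}, $\mathcal J_n\leq CNe^{-(1+\epsilon)\ell}\to0$. Lemma~\ref{lem:project} bounds the average power of any audit by $\alpha+o(1)$. Hence $I^=\geq(1-2\epsilon)\mathcal B(H)$ eventually.

\emph{Upper bound.} Take $H=\lceil(1-\epsilon)H_0\rceil$, $\mu=\lfloor(1-\epsilon)m\rfloor$, and $r=\lfloor\epsilon m/2\rfloor$. Under $\Pp_0$, $S$ is a sum of $\mu$ iid centered variables with variance $\sigma^2$ and a finite moment generating function. The moderate deviation principle \citep[Theorem~3.7.1]{dembo} gives $\log\Pp_0(S\geq s)\sim-s^2/(2\sigma^2\mu)$ for $\sqrt\mu\ll s\ll\mu$. Since $\gamma_z\geq\omega\Pp_0(S\geq H+\omega)$,
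\begin{equation}\label{eq:Gamma}
\Gamma\leq e^{(1-\epsilon+o(1))\ell}.
\end{equation}

Fix $\eta\in(0,1/4)$ and let $f(u)=\min\{ue^u,u+u^2/\eta\}$. Note that $f(u)=ue^u$ for $u\leq1$. We claim that eventually, for both directions and all admissible $u$,
\begin{equation}\label{eq:envelope}
u\,w_z(\delta u)\geq f(u)-\eta\min\{1,u^2\}.
\end{equation}
On a fixed interval $|u|\leq A$, the parameter in \eqref{eq:LR} satisfies $\theta H=u+O(\delta u^2)$. For $u\leq0$, \eqref{eq:LR} gives $w_z(\delta u)\leq e^{\theta H}$. For $u\geq0$, Jensen's inequality under the probability measure $W\,d\Pp_0$ gives
\[
w_z(\delta u)\geq\exp\{\theta H-C\delta^2u^2\E_0(WV)\}.
\]
By Jensen, Cauchy--Schwarz, and \eqref{eq:second},
\[
\E_0(WV)\leq\log\E_0(We^V)\leq\tfrac12\log(4\Gamma)+\tfrac12(e^2-1)\mu=O(m).
\]
Since $m\delta^2\to0$, it follows that $uw_z(\delta u)\geq ue^u-o(1)|u|^3$ on $[-A,A]$. Now choose $A$ large in terms of $\eta$. For $u>A$, convexity gives $w_z(\delta u)\geq1+u\{w_z(\delta A)-1\}/A\geq1+u/\eta$. For $u<-A$, Lemma~\ref{lem:moments} gives $uw_z(\delta u)\geq ue^{4\sigma^2u}\geq-\eta$. This proves \eqref{eq:envelope}.

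Consider any alternative with average tie probability at most $b$. In each cell put $(u,v)=(x,y)/\delta$ and $\widetilde F=f(u)+f(v)$. Let $\Phi$ and $\bar D$ be the averages of $\widetilde F$ and $D$ over cells. The proof of \eqref{eq:FD} also gives $\widetilde F\geq2D-\min\{1,|u+v|\}$, so
\begin{equation}\label{eq:Dbar}
\bar D\leq(\Phi+\rho)/2.
\end{equation}
Both $|u|$ and $|v|$ are at most $\sqrt D+|u+v|$. Averaging \eqref{eq:envelope} therefore yields $M/\delta\geq\Phi-4\eta(\bar D+\rho)$, and hence
\begin{equation}\label{eq:Phi}
\Phi_+\leq2M_+/\delta+12\eta\rho.
\end{equation}
Write $\bar D=D_1+D_2$, where $D_1$ comes from cells with $\widetilde F=F$ and $D_2$ from the others. In a cell of the second kind one coordinate exceeds one and $\widetilde F\geq D/\eta$. Thus $D_2\leq\eta(\Phi+\rho)$.

Suppose that $p_{g,T}=b$ for all $g$. Replace each cell of the second kind by the point $(0,-\beta)$ and apply \eqref{eq:mix} to the empirical law of the cells. This gives $D_1\leq\kappa(\beta)+2\Phi_+$. Violations in cells of the first kind are $O(\delta)$. By \eqref{eq:Jbounds}, the expansion following it, and \eqref{eq:Phi}, eventually
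\begin{equation}\label{eq:compare}
\frac{2\sigma^2I(p)}{\delta^2}\leq(1+\eta)D_1+2D_2\leq\kappa(\beta)+39\eta\rho+\frac{6M_+}\delta.
\end{equation}
For small $\eta$, the condition $I(p)\geq(1+\epsilon)\mathcal B(H)$ thus implies $M\geq M_0=c\delta\rho$. Combining \eqref{eq:power}, \eqref{eq:budget}, and \eqref{eq:Gamma}, eventually
\begin{equation}\label{eq:final}
\Pp_p(\log E_\infty<\Lambda)\leq C(1+\Lambda)\ell^2\Gamma/N\leq(1+\Lambda)e^{-\epsilon\ell/2}.
\end{equation}
The total length of the stages is Poisson with mean at most $(1-\epsilon/2)n$. Taking $\Lambda=\log(1/\alpha)$ gives power tending to one uniformly, which completes the proof of \eqref{eq:sharp}.

For unequal tie probabilities, \eqref{eq:Dbar} gives $D_1\leq\rho/2+2\Phi_+$, so \eqref{eq:compare} holds with $\rho/2$ in place of $\kappa(\beta)$. When $\beta_n\to0$, these two quantities are asymptotically equal. Substituting $\kappa(\beta_n)\sim\beta_n/2$ and $\ell\sim\log(nb^2)$ proves \eqref{eq:middle}.
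\end{proof}

The boundary does not depend on $\alpha$. The proof shows that the best worst-case power is at most $\alpha+o(1)$ a fixed factor below it and tends to one a fixed factor above it.

When $\beta_n$ is bounded away from zero, $\ell\sim\log K$, and the tie probability enters \eqref{eq:sharp} only through $\kappa$. Numerically, $\kappa_\infty\approx0.122$, whereas $\kappa(2)>0.213$. A common tie probability of $\sigma\sqrt{2K/(n\log K)}$ therefore demands over $1.7$ times as much information as a much larger vanishing one. The point $(-1,-1)$ in Lemma~\ref{lem:kappa} explains why. At this tie probability, a single valid cell offsets evidence in both directions. With many more ties it can be near only one of the two constraints.

\paragraph{Unknown horizon and tie probability.}

Mix the capitals over positive integers $\mu,r,H$ and stakes $\lambda=2^i$, $i\in\mathbb Z$, with weights proportional to $\{\mu rH(1+|i|)\}^{-2}$. The result is a single test supermartingale that does not depend on $n$, $b$, or $\alpha$. In the upper-bound proof, choose $i$ so that $\log^2n\leq\Lambda<2\log^2n$. That component has weight at least $n^{-C}$. By \eqref{eq:final}, the mixture attains the boundaries of Theorem~\ref{thm:sharp} whenever, in addition, $\ell/\log\log n\to\infty$.

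\section{Smooth departures and the choice of resolution}

Now let $X$ be uniform on $[0,1]^d$ under the alternative. Suppose that $p_L(\cdot)$ and $p_R(\cdot)$ are H\"older of order $s\in(0,1]$ with a fixed positive constant, and that $\E p_T(X)\leq b$. Let $I_s^*(n,b)$ be the detection boundary for $I=\E J(p(X))$. Constants in this section may also depend on $s$, $d$, and the H\"older constant.

\begin{corollary}[Rates over H\"older classes]\label{cor:holder}
For all $n\geq2$ and $b\in[0,1]$,
\[
I_s^*(n,b)\asymp\min_{1\leq K\leq n^2}\{K^{-2s/d}+\Delta(n,K,b)\}.
\]
If $d<4s$, this is of order
\begin{equation}\label{eq:holder}
\min\left\{\left(\frac{e+nb^2}{n^2\log(e+nb^2)}\right)^{2s/(4s+d)},\ (n\log n)^{-2s/(2s+d)}\right\}.
\end{equation}
For every $d$ and fixed $b>0$, the order as $n\to\infty$ is $(n\log n)^{-2s/(2s+d)}$.
\end{corollary}

\begin{proof}
Divide the cube into $K=2^{jd}$ dyadic cubes. Averaging within cubes changes each tail probability by at most $CK^{-s/d}$. By \eqref{eq:Jbounds}, the information $I_K$ of the coarsened experiment satisfies $I\leq C(I_K+K^{-2s/d})$. Theorem~\ref{thm:rate} gives $I_s^*\leq C(K^{-2s/d}+\Delta)$.

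Changing $K$ by a bounded factor changes $m$, $\ell$, $h$, and $\Delta$ by bounded factors. The upper bound therefore extends to all $K\leq n^2$. The ratio $\Delta/K^{-2s/d}$ is at most two at $K=1$ and is bounded below at the largest dyadic $K\leq n^2$. Hence some dyadic $K$ has $\Delta\asymp K^{-2s/d}$.

For any such $K$, let $\phi$ be $CK^{1/d}$-Lipschitz, zero on the boundaries of the cubes, and one on the concentric cubes of half the side length. With $\varepsilon=cK^{-s/d}$, the laws \eqref{eq:prior} belong to the H\"older class and have $I\geq2^{-d-1}\varepsilon^2$. Proposition~\ref{prop:lower} gives the matching lower bound.

A balancing $K$ satisfies $K\leq Cn^{2d/(4s+d)}$, because $\Delta\geq\sqrt K/n$. If $d<4s$, formula \eqref{eq:dense} thus applies for large $n$, and solving the balance gives \eqref{eq:holder}. For fixed $b>0$ and any $d$, \eqref{eq:dense} shows that $K\asymp(n\log n)^{d/(2s+d)}$ balances.
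\end{proof}

For $d<4s$, the classical rate $n^{-4s/(4s+d)}$ survives if and only if $b=O(n^{-1/2})$. The location of the transition depends on neither the smoothness nor the dimension. More ties also lower the useful resolution, from $n^{2d/(4s+d)}$ cells to $(n\log n)^{d/(2s+d)}$.

\section{Discussion}

Point masses leave the growth rate of evidence unchanged but delay the time at which that growth can begin. Without ties, any imbalance in a cell's history moves its predictive law outside the null, and small gains from all cells can be added. With ties, small imbalances are consistent with a valid forecast whose response law changes over time. The audit must wait for cells with larger imbalances. The effect appears once ties number more than order $\sqrt n$, so even a vanishing amount of rounding can change the detection rate.

Several questions remain. The power results assume equally likely cells, although validity does not. The exact constant is established for $b\to0$ and $m/\ell\to\infty$, and for unequal tie probabilities only when $\beta_n\to0$. Elsewhere Theorem~\ref{thm:rate} gives the order alone. We have not determined the cost of adapting to the horizon near $nb^2\asymp1$, or the boundary under the iid null beyond the upper bound in Proposition~\ref{prop:iid}. We report no simulations, and convergence to \eqref{eq:sharp} may be slow because it is governed by $\ell$.

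\appendix

\section{A Poisson tail bound}

We prove \eqref{eq:tail}. Under $\Pp_0$,
\[
S=(1-\tau_z)(V_1-\E V_1)-\tau_z(V_2-\E V_2),
\]
where $V_1,V_2$ are independent Poisson variables with means $a=\tau_z\mu$ and $(1-\tau_z)\mu$. By Cantelli's inequality, $V_2\leq\E V_2+\sqrt\mu$ with probability at least $1/2$. On that event, $V_1\geq a+t$ with $t=2s/(1-\tau_z)$ implies $S\geq s$.

For an integer $k\geq a$, the bounds $k!\leq e\sqrt k(k/e)^k$ and $a\log(k/a)\leq k-a$ give
\[
\Pp(V_1=k)\geq\frac1{e\sqrt k}\exp\{-(k-a)\log(k/a)\}.
\]
Since $t\geq1+\sqrt a$, the interval $[a+t,a+3t]$ contains at least $t$ integers, each with $\sqrt k\leq2t$. Therefore
\[
\Pp(V_1\geq a+t)\geq\frac1{2e}\exp\{-3t\log(1+3t/a)\}.
\]
The inequality $\log(1+Cx)\leq C\log(1+x)$ for $C\geq1$ completes the proof.

\end{document}
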